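\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\LL}{\mathcal{L}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\inte}{int}

\title{A Dichotomy for Convex Upper-Bound Conditions with Polynomial Certificates in Stochastic Reachability under Bounded Nondegenerate Noise}
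\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when a convex barrier-like condition with polynomial certificates can bound from above the probability that a stochastic discrete-time system ever reaches a target set. We treat at once all convex conditions that constrain the joint law of finitely many certificate functions and the target indicator over finitely many steps, and that are sound for all Borel systems. This class contains the supermartingale, $k$-inductive and equation-relaxation conditions. We consider analytic dynamics on a compact set, with bounded noise and a lower semicontinuous transition density. Under a non-grazing assumption and mild regularity of the initial and target sets, the answer is all or nothing. If the maximal safe invariant set is finitely determined, an explicit linear condition certifies every bound above the true probability with a polynomial. Otherwise no condition in the class certifies any bound below one with polynomial, or even real-analytic, certificates. The second case includes a scalar cubic system whose initial set is robustly invariant. A similar obstruction holds for non-convex conditions that use only expectations of the certificate.
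\end{abstract}

\section{Introduction}
\label{sec:intro}
A safety guarantee for a stochastic system over the infinite time horizon is an upper bound on the probability of ever reaching a set of bad states. Barrier certificates prove such bounds without discretizing the state space \cite{prajna}. Two choices make the method computational: the constraints are convex in the certificate, and the certificate is a polynomial. The search can then be carried out by semidefinite programming.

The classical condition asks for a non-negative supermartingale, and it is often infeasible. This has led to a search for weaker conditions that are still convex. Anand et al.\ \cite{anand} look $k$ steps ahead. Xue \cite{xue23} relaxes the equations of \cite{xue21}, which brings in a second function, and combines this with $k$-induction. For \emph{lower} bounds the search has succeeded: when the transition kernel is uniformly absolutely continuous, polynomial certificates prove every strict lower bound \cite{xue26}. For \emph{upper} bounds, it is natural to expect that more functions, a longer lookahead or a better convex constraint will eventually do the same.

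In this paper we determine when this expectation is correct. We consider every convex condition that constrains the joint law of the certificate and the target indicator over finitely many steps, and that is sound for all Borel systems. The condition may be designed after the system is known. The system under study has analytic dynamics on a compact set, bounded noise and a lower semicontinuous transition density. Let $\Z_j$ be the set of states from which the target is almost surely avoided for $j$ steps. We prove the following dichotomy (Theorem \ref{thm:main}).
\begin{enumerate}
\item If $\Z_j=\Z_{j+1}$ for some $j$, then a linear condition with one polynomial certifies every bound above the true probability. This needs mild regularity of the initial and target sets.
\item If the sets $\Z_j$ decrease forever, and safe trajectories do not keep grazing the target, then no convex condition in the class certifies any bound below one with a real-analytic certificate.
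\end{enumerate}
The second statement is the main contribution. It applies whenever the state set is connected and the states that are safe with probability one keep a positive distance from the target (Corollary \ref{cor:connected}). For instance, let
\[
x(l+1)=\tfrac{9}{20}\big(3x(l)-x(l)^3\big)+\theta(l)
\]
on $[-1,1]$, with $\theta(l)$ uniform on $[-0.1,0.1]$. The interval $[-1,-\frac12]$ is mapped into $[-1,-0.51]$, so the probability of going from it to $[\frac12,1]$ is zero. Yet no condition in the class proves with polynomials that this probability is at most $0.99$, whatever the degree, the number of functions and the induction depth.

\subsection*{Related Work}
How far a barrier condition can be weakened while staying convex has been studied at length for deterministic systems \cite{kong,dai,sogokon}. Weaker conditions that give up convexity lead to bilinear matrix inequalities \cite{wang}. In the stochastic setting, particular conditions are compared in \cite{xue23,cao}, and the conservatism of martingale-based barriers relative to finite abstractions is analyzed in \cite{laurenti}.

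Converse theorems show that the known conditions lose nothing if the certificate may be irregular. For upper bounds, the reachability probability is itself a measurable certificate \cite{xue24}. For lower bounds, semicontinuous certificates are obtained in \cite{xueong}, and continuous and polynomial ones in \cite{xue26}. In the negative direction, there are polynomial systems with no polynomial Lyapunov function \cite{ahmadi} and with no polynomial drift function for almost-sure reachability \cite{kordabad}. Each of these counterexamples concerns one fixed condition, and leaves open whether another condition would work.

The closest work in spirit is that of Jungers et al.\ \cite{jungers}. They characterize all valid sets of Lyapunov inequalities of a given form for switched linear systems, by building an unstable system that satisfies any invalid set. We also refute soundness by building a system, but we do not restrict the form of the convex constraints. Finite determination is a classical notion for maximal admissible sets \cite{gilbert,kolmanovsky}, and is related to the termination of $k$-induction \cite{sheeran}. Two known ideas enter our proofs. Finitely many expectations can be matched by a finitely supported measure \cite{richter}. Convex law-invariant constraints are preserved by conditional expectation, a principle familiar from risk measures \cite{follmer}. We prove the versions that we need.

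Section \ref{sec:pre} states the problem, recalls existing conditions and defines the class of conditions under study. Section \ref{sec:convex} proves the dichotomy. Section \ref{sec:exp} treats non-convex conditions based on expectations, and Section \ref{sec:con} concludes.

\section{Preliminaries}
\label{sec:pre}
For a set $A$, we write $\overline A$, $\partial A$, $\conv A$ and $1_A$ for its closure, boundary, convex hull and indicator function. The integral of a function $h$ against a measure $\mu$ is $\mu(h)$, and $\delta_x$ is the unit mass at $x$. For a kernel $P$ we write $Ph(x)=\int h(y)P(x,dy)$ and $\mu P=\int P(x,\cdot)\mu(dx)$. A function is called analytic if it is the restriction of a real-analytic function on the whole Euclidean space. Examples are polynomials and neural networks with $\tanh$ activations.

We use the randomization lemma \cite[Lemma 3.22]{kallenberg}: for every probability kernel $Q$ between Borel subsets of Euclidean spaces there is a Borel map $H$ such that $H(x,U)$ has law $Q(x,\cdot)$, where $U$ is uniform on $[0,1]$.

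\subsection{Problem Statement}
Consider the system
\begin{equation}
\label{eq:system}
x_{l+1}=f(x_l,\theta_l),\qquad l=0,1,\ldots,
\end{equation}
where $\X\subseteq\R^n$, $\Theta\subseteq\R^m$ and $f:\X\times\Theta\to\X$ are Borel, and the disturbances $\theta_l\in\Theta$ are independent with a common law. A \emph{problem} consists of such a system, a non-empty Borel initial set $\X_0\subseteq\X$ and a Borel target set $\X_r\subseteq\X$. By the randomization lemma, every Markov chain on a Borel subset of a Euclidean space has the form \eqref{eq:system}.

Let $\PP_x$ and $\E_x$ refer to the trajectory with $x_0=x$. Put
\[
\D=\X\setminus\X_r,\qquad \tau=\inf\{l\ge0\mid x_l\in\X_r\},\qquad V(x)=\PP_x(\tau<\infty).
\]
The verification task is to certify that $V\le\epsilon$ on $\X_0$ for a given $\epsilon<1$.

\begin{definition}
Let $\Z_j=\{x\in\X\mid\PP_x(\tau\le j)=0\}$. The \emph{maximal safe invariant set} is $\Z=\bigcap_{j\ge0}\Z_j=\{x\in\X\mid V(x)=0\}$. It is \emph{finitely determined} if $\Z=\Z_j$ for some $j$.
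\end{definition}

We have $\Z_0=\D$ and $\Z_{j+1}=\{x\in\D\mid\PP_x(x_1\in\Z_j)=1\}$. Hence $\Z=\Z_j$ if and only if $\Z_j=\Z_{j+1}$.

\begin{assumption}
\label{as:reg}
The set $\X$ is compact. The set $\Theta$ is compact and is the support of the disturbance law. On $\D\times\Theta$, the map $f$ agrees with an analytic map $g:\R^n\times\R^m\to\R^n$. For $x\in\overline\D$, the random vector $g(x,\theta_0)$ has a Lebesgue density $q(x,\cdot)$, and $q$ is lower semicontinuous on $\overline\D\times\R^n$.
\end{assumption}

The requirement on $q$ holds for additive noise that is uniform or truncated Gaussian on a ball or a box in $\R^n$. Nothing further is assumed about $f$ on $\X_r$. Thus the problem of leaving a bounded safe set $\D$ is included: take a compact $\X\supseteq\D\cup g(\D\times\Theta)$ and stop the system on $\X_r=\X\setminus\D$.

\begin{assumption}[No grazing]
\label{as:graze}
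Let $F(A)=g(A\times\Theta)$. There is an integer $l_0\ge0$ such that $F^{l_0}(\overline\Z)\cap\overline{\X_r}=\emptyset$.
\end{assumption}

This says that trajectories from $\Z$ eventually keep a distance from the target. It is a nonlinear counterpart of the usual requirement that the minimal invariant set of a stable linear system lie in the interior of the constraints \cite{kolmanovsky}.

Under Assumption \ref{as:reg}, let $P(x,\cdot)$ be the law of $g(x,\theta_0)$ for $x\in\R^n$. Its support is $g(x,\Theta)$. For $j\ge1$ put
\[
\K_j=\{x\in\overline\D\mid P(x,\Z_{j-1})=1\},\qquad \K=\bigcap_{j\ge1}\K_j=\{x\in\overline\D\mid P(x,\Z)=1\}.
\]
Then $\Z_j=\K_j\cap\D$ and $\Z=\K\cap\D$. Also $F(\K)\subseteq\overline\Z$. The following facts are proved in the Appendix.

\begin{lemma}
\label{lem:basic}
Under Assumption \ref{as:reg}:
\begin{enumerate}
\item[(a)] $Ph$ is continuous on $\overline\D$ for every bounded Borel $h$. In particular, $\K_j$ and $\K$ are compact.
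\item[(b)] The hitting time $\sigma$ of $\X_r\cup\Z$ satisfies $\sup_{x\in\X}\E_x[\sigma]<\infty$.
\end{enumerate}
\end{lemma}

\subsection{Reachability Verification Based on Barrier-like Conditions}
We recall two sufficient conditions. Both hold for every problem.

\begin{proposition}[\cite{prajna}; Theorem 5, \cite{anand}]
\label{prop:super}
If $v:\X\to[0,\infty)$ satisfies $v\le\epsilon$ on $\X_0$, $v\ge1$ on $\X_r$ and $\E_x[v(x_1)]\le v(x)$ on $\X$, then $V\le\epsilon$ on $\X_0$.
\end{proposition}

\begin{proposition}[Proposition 7, \cite{xue23}]
\label{prop:xue}
If bounded functions $v,w:\X\to\R$ satisfy
\[
\begin{cases}
v(x)\le\epsilon,&\forall x\in\X_0,\\
v(x)\ge\E_x[v(x_1)],&\forall x\in\D,\\
v(x)\ge\E_x[w(x_1)]-w(x),&\forall x\in\D,\\
v(x)\ge1,&\forall x\in\X_r,
\end{cases}
\]
then $V\le\epsilon$ on $\X_0$.
\end{proposition}

The $k$-inductive conditions in \cite[Theorem 11]{anand} and \cite[Propositions 14 and 15]{xue23} also involve terms such as $\E_x[v(x_k)]$ and $\E_x[v(x_{\min(k,\tau)})]$.

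\subsection{Reachability Verification Based on General Conditions}
Each of these conditions inspects a vector of functions along a few steps of the system, together with the visits to the target. We take this as a definition.

\begin{definition}
\label{def:cond}
Let $k,d\ge1$. The \emph{trace} $\LL_v(x)$ of a bounded Borel function $v:\X\to\R^d$ at $x$ is the law under $\PP_x$ of
\[
\big(v(x_t),1_{\X_r}(x_t)\big)_{t=0,\ldots,k}.
\]
A \emph{condition of depth $k$} is a pair $(\A,\A_0)$ of sets of probability laws on $(\R^d\times\{0,1\})^{k+1}$. A \emph{certificate} for it is a bounded Borel function $v$ such that
\[
\LL_v(x)\in\A\quad\forall x\in\X,\qquad\qquad \LL_v(x)\in\A_0\quad\forall x\in\X_0.
\]
The condition is \emph{$\epsilon$-sound} if $V\le\epsilon$ on $\X_0$ in every problem that has a certificate.
\end{definition}

\begin{definition}
\label{def:convex}
A condition of depth $k$ is \emph{convex} if the following holds in every problem and at every $x\in\Z_k$. Whenever $(v_\omega)$ is a uniformly bounded, jointly measurable family indexed by a probability space, and $\LL_{v_\omega}(x)\in\A$ for all $\omega$, the average $\bar v=\int v_\omega\,d\omega$ satisfies $\LL_{\bar v}(x)\in\A$.
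\end{definition}

By the law of large numbers, this holds for any constraint that is convex in the usual sense and closed under bounded almost sure convergence of $(v(x_t))_{t\le k}$. It also holds for strict linear inequalities. No convexity is required of $\A_0$, or at states from which the target can be reached within $k$ steps.

\begin{remark}
\label{rem:scope}
All conditions in the previous subsection are convex. So are worst-case conditions such as
\begin{equation}
\label{eq:vector}
v\le0\text{ on }\X_0,\qquad \max_i v_i>0\text{ on }\X_r,\qquad \PP_x\big(v(x_1)\le Mv(x)\big)=1\text{ on }\X,
\end{equation}
where $M$ is a matrix with non-negative entries. Condition \eqref{eq:vector} is $0$-sound, and is the discrete-time form of exponential and vector barrier certificates \cite{kong,sogokon}. Convex constraints on variances or risk measures can be added. Constants such as $M$ are part of the condition, so a statement about all conditions also covers a search over these constants.

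Definition \ref{def:cond} does not cover constraints that use the coordinates of $x$ directly, derivatives of $v$, or functions of pairs of states. It also requires soundness for all problems, not only for those with some geometric property.
\end{remark}

\section{Reachability Verification with Convex Conditions}
\label{sec:convex}
The main result is the following.

\begin{theorem}
\label{thm:main}
Let Assumptions \ref{as:reg} and \ref{as:graze} hold. Suppose that $\partial\X_r$ has Lebesgue measure zero, that $\X_0$ is compact and disjoint from $\overline{\X_r}$, and that $V^*:=\sup_{\X_0}V<1$. The following are equivalent.
\begin{enumerate}
\item[(a)] For some $\epsilon<1$, some $\epsilon$-sound convex condition has an analytic certificate.
\item[(b)] $\Z$ is finitely determined.
\item[(c)] For every $\epsilon>V^*$, some $\epsilon$-sound convex condition has a polynomial certificate.
\end{enumerate}
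\end{theorem}

Clearly (c) implies (a). The other two implications are given by the next two statements, each of which needs only part of the hypotheses.

\begin{theorem}
\label{thm:neg}
Let Assumptions \ref{as:reg} and \ref{as:graze} hold, and suppose that $\Z$ is not finitely determined. Then a convex condition that has an analytic certificate is not $\epsilon$-sound for any $\epsilon<1$.
\end{theorem}

\begin{proposition}
\label{prop:pos}
For $j\ge0$ and $\epsilon\ge0$, the constraints
\begin{equation}
\label{eq:pos}
\begin{cases}
\PP_x(\tau\le j+1)=0,&\forall x\in\Z_j,\\
v(x)\le\epsilon,&\forall x\in\X_0,\\
v(x)\ge1_{\X_r}(x),&\forall x\in\X,\\
v(x)\ge\E_x[v(x_1)],&\forall x\in\D\setminus\Z_j
\end{cases}
\end{equation}
form an $\epsilon$-sound convex condition of depth $j+1$. Suppose that Assumption \ref{as:reg} holds, $\partial\X_r$ has measure zero, $\X_0$ is compact and disjoint from $\overline{\X_r}$, and $\Z=\Z_j$. Then \eqref{eq:pos} has a polynomial certificate for every $\epsilon>\sup_{\X_0}V$.
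\end{proposition}

Proposition \ref{prop:pos} is proved in the Appendix. Before proving Theorem \ref{thm:neg}, we give a simple geometric situation in which it applies.

\begin{corollary}
\label{cor:connected}
Let Assumption \ref{as:reg} hold. Suppose that $\X$ is connected, $\X_r\ne\emptyset$ and $\overline\Z\cap\overline{\X_r}=\emptyset$. Then no $\epsilon$-sound convex condition with $\epsilon<1$ has an analytic certificate.
\end{corollary}

\begin{proof}
If $\Z=\emptyset$, then $V\equiv1$ by Lemma \ref{lem:basic}(b), and the claim is immediate. Let $\Z\neq\emptyset$. Assumption \ref{as:graze} holds with $l_0=0$. Since $\overline\Z\subseteq\K\cap\D=\Z$, the set $\Z$ is compact and $F(\Z)\subseteq\Z$. By uniform continuity of $g$ on compact sets, each $\Z_j$ is a neighborhood of $\Z$ in $\X$. If $\Z=\Z_j$, then $\Z$ is a non-empty, open and closed proper subset of $\X$, which is impossible. So Theorem \ref{thm:neg} applies.
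\end{proof}

\begin{example}
\label{ex:cubic}
Let $f(x,\theta)=\frac9{20}(3x-x^3)+\theta$ with $\theta$ uniform on $[-\frac1{10},\frac1{10}]$. Take $\X=[-1,1]$, $\X_0=[-1,-\frac12]$ and $\X_r=[\frac12,1]$. The map $f$ sends $\X\times\Theta$ into $\X$ and is increasing in both arguments there. Moreover,
\[
f(x,\tfrac1{10})-x=\tfrac1{20}(1-x)(3x+1)(3x+2).
\]
Hence $\Z=[-1,-\frac13]$, and $\X_0$ is mapped into $[-1,-\frac{83}{160}]$. So $V=0$ on $\X_0$. By Corollary \ref{cor:connected}, no sound convex condition proves a bound below one with an analytic certificate.
\end{example}

\begin{remark}
Convexity, analyticity, the density and Assumption \ref{as:graze} are each needed in Theorem \ref{thm:neg}.

\emph{Convexity.} In Example \ref{ex:cubic}, $v(x)=x+\frac12$ satisfies the following $0$-sound condition: $v\le0$ on $\X_0$, $v>0$ on $\X_r$, and $v(x)\le0$ implies $v(x_1)\le0$ almost surely.

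\emph{Analyticity.} In the same example, take a smooth non-decreasing $v$ that equals $0$ for $x\le-\frac12$ and $1$ for $x\ge-\frac13$. It satisfies Proposition \ref{prop:super} with $\epsilon=0$.

\emph{The density.} Let $f(x,\theta)=x+\theta x(1-x)$ on $[0,1]$, with $\theta$ uniform on $[-1,1]$, $\X_0=\{\frac18\}$ and $\X_r=[\frac12,1]$. Then $\Z=\{0\}$ is not finitely determined, but $v(x)=2x$ satisfies Proposition \ref{prop:super} with $\epsilon=\frac14$. The noise vanishes at $x=0$.

\emph{No grazing.} Let $f(x,\theta)=\frac12Rx+\theta$ on the disc of radius $3$ in $\R^2$, where $R$ is a rotation by an irrational multiple of $\pi$ and $\theta$ is uniform on the unit disc. Fix a unit vector $u$, and let $\X_0=\{0\}$ and $\X_r=\{x\in\X\mid\langle u,x\rangle>2\}$. Then $\Z_j=\{x\in\X\mid\langle u,R^ix\rangle\le2,\ 0\le i\le j\}$. So $\Z$ is the disc of radius $2$ and is not finitely determined. However, $v(x)=|x|^2-4$ satisfies \eqref{eq:vector} with $M=\frac12$.
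\end{remark}

The rest of this section proves Theorem \ref{thm:neg}. Fix a convex condition of depth $k$ and an analytic certificate $v$. We construct a second problem that has a certificate for the same condition and reaches its target almost surely.

The second system copies the first until it has spent $k$ steps in $\Z$. After that, its certificate takes averages of $v$ over probability measures as its values. On an event of small probability, it slowly transfers the mass of these measures from $\Z$ to a trajectory that escapes. Analyticity provides room for this transfer, and convexity forces the condition to accept it.

\subsection{Averages of the Certificate}
Define
\[
\Phi=(v,Pv,\ldots,P^kv):\R^n\to(\R^d)^{k+1},\qquad \Psi(x_0,\ldots,x_k)=(\Phi(x_0),\ldots,\Phi(x_k)).
\]
These maps are analytic, because $v$ and $g$ are analytic and $\Theta$ is compact. Let $\mathcal E$ be the affine hull of $\Phi(\R^n)$. We write its points as $y=(y^0,\ldots,y^k)$. Interiors of subsets of $\mathcal E$ and $\mathcal E^{k+1}$ are taken relative to these spaces. A non-constant analytic function has level sets of measure zero. Therefore:
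\begin{quote}
(U) If $\ell$ is a non-constant affine function on $\mathcal E$, every level set of $\ell\circ\Phi$ has Lebesgue measure zero. The same holds for $\mathcal E^{k+1}$ and $\Psi$.
\end{quote}

\begin{lemma}
\label{lem:polytope}
Let Assumption \ref{as:reg} hold and $\Z\ne\emptyset$. There are a finite set $S\subseteq\Z$ and an integer $j\ge k$ such that the polytope $G=\conv\Phi(S)$ satisfies $(P\Phi)(\K_j)\subseteq\inte G$. Moreover, there are probability measures $\alpha^y$ on $S$, depending continuously on $y\in G$, with $\alpha^y(\Phi)=y$.
\end{lemma}

\begin{proof}
For $x\in\K$, the measure $P(x,\cdot)$ is absolutely continuous and carried by $\Z$. Suppose that $P\Phi(x)\notin\inte\conv\Phi(\Z)$. Then some non-constant affine function $\ell$ on $\mathcal E$ is non-negative on $\Phi(\Z)$ and vanishes at $P\Phi(x)$. So $\ell\circ\Phi=0$ holds $P(x,\cdot)$-almost everywhere, contrary to (U).

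Thus the compact set $(P\Phi)(\K)$ lies in $\inte\conv\Phi(\Z)$. Cover it by the interiors of finitely many simplices with vertices in $\conv\Phi(\Z)$. Each vertex is a convex combination of finitely many points of $\Phi(\Z)$, and this gives $S$. The compact sets $\K_j$ decrease to $\K$, which gives $j$. For $\alpha^y$, use barycentric coordinates in a triangulation of $G$ with vertices in $\Phi(S)$.
\end{proof}

We fix $j$, $G$ and $\alpha^y$ from now on. The next lemma is the only place where convexity of the condition is used.

\begin{lemma}
\label{lem:jensen}
Let $(x_0,\ldots,x_k)$ be a trajectory of \eqref{eq:system} whose initial law $\mu$ is carried by $\Z_k$. Let $e$ be a random vector on the same probability space that is independent of $x_0$. Then the law of $\big(\E[v(x_t)\mid e],0\big)_{t=0,\ldots,k}$ belongs to $\A$.
\end{lemma}

\begin{proof}
Apply the randomization lemma to the conditional law of the trajectory given $(x_0,e)$. This realizes the trajectory as $H(x_0,e,U)\in\X^{k+1}$, with $x_0$, $e$ and $U$ independent. For $\mu$-almost every $z$, the vector $H(z,e,U)$ has the law of the trajectory from $z$.

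Consider an auxiliary system with empty target. From a root state $o$ it draws $(e,U)$, visits $(1,e,U),\ldots,(k,e,U)$, and then stops. For $z$ as above and $u\in[0,1]$, define
\[
v_{z,u}(o)=v(z),\qquad v_{z,u}(t,e,U)=v\big(H_t(z,e,U+u\bmod 1)\big).
\]
The trace of $v_{z,u}$ at $o$ equals $\LL_v(z)$, so it belongs to $\A$. Average over $z\sim\mu$ and uniform $u$. The average equals $\mu(v)=\E[v(x_0)\mid e]$ at $o$, and $\E[v(x_t)\mid e]$ at $(t,e,U)$. Definition \ref{def:convex} gives the claim.
\end{proof}

Next we describe the sequences of averages that can occur with positive probability. Let $\nu$ be a probability measure on paths $(x_0,\ldots,x_k)$. Let $\nu^{[s]}$ be the law obtained by drawing $(x_0,\ldots,x_s)$ from $\nu$ and continuing with the kernel $P$. For $p\in(0,1]$, call $\nu$ \emph{$p$-feasible} if
\[
\nu(x_0\in\Z_j)=1\qquad\text{and}\qquad p\,\nu^{[s+1]}\le\nu^{[s]}\quad\text{for }0\le s<k.
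\]
The inequalities hold, for example, if $\nu$ is Markov and its transition kernels are at most $P/p$. A $p$-feasible measure satisfies $\nu\le p^{-k}\nu^{[0]}$, so it is carried by $\D^{k+1}$. Put
\[
\W_p=\{\nu(\Psi)\mid\nu\text{ is $p$-feasible}\},\qquad \W=\bigcup_{0<p\le1}\W_p\subseteq\mathcal E^{k+1}.
\]

\begin{lemma}
\label{lem:windows}
The set $\W$ is convex and has the following properties.
\begin{enumerate}
\item[(a)] Every compact subset of $\inte\W$ lies in $\W_p$ for all small $p$.
\item[(b)] If $\nu$ is $p$-feasible and absolutely continuous, then $\nu(\Psi)\in\inte\W$.
\item[(c)] If $x_0\in\overline{\Z_j}$ and $x_{s+1}\in g(x_s,\Theta)$ for $s<k$, then $\Psi(x_0,\ldots,x_k)\in\overline\W$.
\end{enumerate}
\end{lemma}

\begin{proof}
The map $\nu\mapsto\nu^{[s]}$ is linear and preserves order. So each $\W_p$ is convex, and these sets grow as $p$ decreases. Hence $\W$ is convex. For (a), cover the compact set by finitely many simplices with vertices in $\W$.

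For (b), let $u$ be a small vector parallel to $\mathcal E^{k+1}$, and put $\nu'=\big(1+\langle u,\Psi-\nu(\Psi)\rangle\big)\nu$. This is a probability measure with $\frac12\nu\le\nu'\le\frac32\nu$, so it is $(p/3)$-feasible. We have $\nu'(\Psi)=\nu(\Psi)+Cu$, where $C$ is the covariance of $\Psi$ under $\nu$. By (U), $C$ is positive definite on the directions of $\mathcal E^{k+1}$. So these points fill a neighborhood of $\nu(\Psi)$.

For (c), write $x_{s+1}=g(x_s,\vartheta_s)$ with $\vartheta_s\in\Theta$. Start at a point of $\Z_j$ near $x_0$, and condition the disturbance at time $s$ to lie in a small ball around $\vartheta_s$. These balls have positive probability, so the path law is $p$-feasible for some $p$. Its $\Psi$-average tends to $\Psi(x_0,\ldots,x_k)$ as the starting point tends to $x_0$ and the balls shrink.
\end{proof}

\subsection{Transferring Mass out of the Safe Set}
The failure of finite determination enters through the next lemma. It provides an escape route with an infinitely long past, all of which stays in $\overline{\Z_j}$.

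\begin{lemma}
\label{lem:path}
Under the hypotheses of Theorem \ref{thm:neg}, let $L=2k+1$. There are points $(\xi_t)_{t\le0}$ in $\overline{\Z_j}$, Borel sets $B_1,\ldots,B_L\subseteq\Z_j$ of positive Lebesgue measure, and $q_0>0$ such that:
\begin{enumerate}
\item[(a)] $\xi_{t+1}\in g(\xi_t,\Theta)$ for all $t<0$;
\item[(b)] $q\ge q_0$ on $\{\xi_0\}\times B_1$ and on $B_s\times B_{s+1}$ for $1\le s<L$;
\item[(c)] $V>0$ on $B_L$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\Z_{-1}=\X$ and $\Delta_i=\Z_{i-1}\setminus\Z_i$ for $i\ge0$, so that $\Delta_0=\X_r$. Every $\Delta_i$ is non-empty, since $\Z$ is not finitely determined. If $i\ge1$ and $x\in\Delta_i$, then $P(x,\Z_{i-2})=1$ and $P(x,\Z_{i-1})<1$. Hence $g(x,\Theta)$ meets $\Delta_{i-1}$. So for each $i$ there is a path through $\Delta_i,\Delta_{i-1},\ldots,\Delta_0$. By compactness and a diagonal argument, there is a sequence $(\zeta_t)_{t\le0}$ with $\zeta_{-i}\in\overline{\Delta_i}$ and $\zeta_{t+1}\in g(\zeta_t,\Theta)$.

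Take $i=j+L+l_0+1$. Recall that $\overline\Z\subseteq\K$ and $F(\K)\subseteq\overline\Z$. If $\zeta_{-i}\in\K$, then $\zeta_{-l_0}\in\overline\Z$, and so $\zeta_0\in F^{l_0}(\overline\Z)\cap\overline{\X_r}$. This contradicts Assumption \ref{as:graze}. Therefore the points $\xi_t=\zeta_{t-i}$ lie in $\overline{\Z_j}$, satisfy (a), and have $\xi_0\in\K_{j+L}\setminus\K$.

If $a\ge1$ and $x\in\K_{a+1}\setminus\K$, then $P(x,\Z_a\setminus\Z)>0$. So $q(x,x')>0$ for some $x'\in\Z_a\setminus\Z\subseteq\K_a\setminus\K$. By induction we obtain $\xi_s\in\K_{j+L-s}\setminus\K$ with $q(\xi_{s-1},\xi_s)>0$ for $1\le s\le L$. By lower semicontinuity, there are $q_0>0$ and open balls $O_s$ around $\xi_s$ with $q\ge q_0$ on $(O_{s-1}\cap\overline\D)\times O_s$. We can take $O_L$ disjoint from the compact set $\K$.

Put $B_s=O_s\cap\Z_j$. Since $P(\xi_{s-1},\Z_j)=1$ and $q(\xi_{s-1},\cdot)>0$ on $O_s$, the set $B_s$ has full measure in $O_s$. Properties (b) and (c) follow.
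\end{proof}

We now interpolate between the measures $\alpha^y$ and this route.

\begin{lemma}
\label{lem:ladder}
Under the hypotheses of Theorem \ref{thm:neg}, there are an integer $T>2k$, a number $p\in(0,1)$, and probability measures $\mu_t=\mu_t^y$ for $y\in G$ and $0\le t\le T$, with the following properties. The points
\begin{equation}
\label{eq:fail}
y_t=\mu_t(\Phi)\quad(t\le T),\qquad\qquad \hat y_t=\frac{\mu_t(P\Phi)-p\,y_{t+1}}{1-p}\quad(t<T)
\end{equation}
depend continuously on $y$, and:
\begin{enumerate}
\item[(a)] $y_0=y$, and $\mu_{t+1}=\mu_tP$ for $t<k$;
\item[(b)] $(y_t,\ldots,y_{t+k})\in\W_p$ for $t<T-k$;
\item[(c)] $\mu_{T-k},\ldots,\mu_T$ are independent of $y$ and carried by $\Z_j$, $\mu_T(V)>0$, and for $T-k\le t<T$ we have $p\,\mu_{t+1}\le P(x,\cdot)$ for $\mu_t$-almost every $x$;
\item[(d)] $\hat y_t\in G$ for $t<T$.
\end{enumerate}
\end{lemma}

\begin{proof}
We choose a rate $\rho$, then a length $N$, and finally $p$. On $\mathcal E^{k+1}$ we use the maximum of the distances in the $k+1$ factors. Let $\Lambda$ be the diameter of $\Phi(\X)$.

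For $x\in\K$, the law of $(x_1,\ldots,x_{k+1})$ under the kernel $P$ started at $x$ is $1$-feasible and absolutely continuous. By Lemma \ref{lem:windows}(b), the compact set
\[
\Gamma=\conv\{(P\Phi(x),\ldots,P^{k+1}\Phi(x))\mid x\in\K\}
\]
lies in $\inte\W$. Choose $r>0$ such that the $r$-neighborhood of $\Gamma$ lies in $\inte\W$. Then choose $\rho\in(0,1)$ with $(1-\rho^k)\Lambda<r$.

Let $\lambda_s$ be the uniform law on the set $B_s$ of Lemma \ref{lem:path}. For $x\in B_s$ we have
\begin{equation}
\label{eq:minor}
P(x,\cdot)\ge q_0\operatorname{vol}(B_{s+1})\,\lambda_{s+1}.
\end{equation}
So Lemma \ref{lem:windows}(b) applies to $\lambda_i\otimes\cdots\otimes\lambda_{i+k}$, and gives
\begin{equation}
\label{eq:lastwindows}
\big(\lambda_i(\Phi),\ldots,\lambda_{i+k}(\Phi)\big)\in\inte\W,\qquad 1\le i\le k.
\end{equation}
Choose $N>k$ so that the closed balls of radius $\rho^{N-k}\Lambda$ around these $k$ points lie in $\inte\W$. Put $T=N+2k+1$ and
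\[
\gamma_t=\begin{cases}\delta_{\xi_{t-N}},&t\le N,\\ \lambda_{t-N},&t>N,\end{cases}
\qquad
\beta_t=\begin{cases}\min(1,\rho^{t-k}),&t\le N+k,\\ 0,&t>N+k,\end{cases}
\]
\[
\mu_t=\beta_t\,\alpha^yP^t+(1-\beta_t)\gamma_t .
\]
Continuity in $y$ and (a) are clear. Property (c) holds for small $p$, by \eqref{eq:minor} and Lemma \ref{lem:path}(c).

For (b), write $a_t=\alpha^yP^t(\Phi)$ and $b_t=\gamma_t(\Phi)$. There are three cases.

If $t=0$, then $(y_0,\ldots,y_k)\in\W_1$, as witnessed by the trajectory with initial law $\alpha^y$.

If $1\le t\le N$, then for $0\le s\le k$,
\begin{equation}
\label{eq:interp}
y_{t+s}=\beta_t\Big[a_{t+s}+\Big(1-\frac{\beta_{t+s}}{\beta_t}\Big)(b_{t+s}-a_{t+s})\Big]+(1-\beta_t)\,b_{t+s}.
\end{equation}
Since $\alpha^yP^{t-1}$ is carried by $\Z$, we have $(a_t,\ldots,a_{t+k})\in\Gamma$. Also $0\le1-\beta_{t+s}/\beta_t\le1-\rho^k$. So the $k+1$ brackets in \eqref{eq:interp} form a point of $\inte\W$. The measure $\gamma_t\otimes\cdots\otimes\gamma_{t+k}$ is carried by paths as in Lemma \ref{lem:windows}(c), because the open set $\{q(x,\cdot)>0\}$ lies in the support $g(x,\Theta)$. Hence $(b_t,\ldots,b_{t+k})\in\overline\W$. As $\beta_t>0$ and $\W$ is convex, $(y_t,\ldots,y_{t+k})\in\inte\W$.

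If $N<t\le N+k=T-k-1$, then $(y_t,\ldots,y_{t+k})$ is within $\rho^{N-k}\Lambda$ of the point \eqref{eq:lastwindows} with $i=t-N$. So it lies in $\inte\W$.

In the last two cases, the points $(y_t,\ldots,y_{t+k})$ form a compact set as $y$ and $t$ vary. Lemma \ref{lem:windows}(a) gives (b) for all small $p$.

Finally, each $\mu_t$ is carried by $\K_j$. So $\mu_t(P\Phi)$ lies in $\conv(P\Phi)(\K_j)$, which is a compact subset of $\inte G$. The point $\hat y_t\in\mathcal E$ is within $p\Lambda/(1-p)$ of $\mu_t(P\Phi)$. This gives (d) for small $p$.
\end{proof}

\subsection{An Unsafe System with a Certificate}
\begin{proof}[Proof of Theorem \ref{thm:neg}]
We define a Markov chain with two kinds of states. The \emph{copy states} are the pairs $(x,c)$ in $(\X\times\{0\})\cup(\Z\times\{1,\ldots,k\})$. The \emph{transfer states} are written $[y,t]$, with $y\in G$ and $0\le t<T$. Let $x'$ denote a successor of $x$ under \eqref{eq:system}. The transitions are:
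\begin{itemize}
\item $(x,0)\to(x',0)$ if $x\notin\Z$;
\item $(x,c)\to(x',c+1)$ if $x\in\Z$ and $c<k$;
\item $(x,k)\to[P\Phi(x),0]$;
\item from $[y,t]$, a \emph{success} occurs with probability $p$. It leads to $[y,t+1]$ if $t<T-1$, and to $(x,0)$ with $x\sim\mu_T$ if $t=T-1$. Otherwise the chain moves to $[\hat y_t,0]$.
\end{itemize}
Lemmas \ref{lem:polytope} and \ref{lem:ladder}(d) show that this is a well-defined Borel kernel. The initial set is $\X_0\times\{0\}$ and the target is $\X_r\times\{0\}$. Define the bounded Borel function
\[
\tilde v(x,c)=v(x),\qquad\qquad \tilde v[y,t]=y_t^0 .
\]

\emph{Step 1: the target is reached almost surely.} By Lemma \ref{lem:basic}(b), from a copy state the chain almost surely reaches the target or a transfer state. From a transfer state, it returns to the copy states within $T$ steps with probability at least $p^T$. So it returns almost surely. After each return, it reaches the target before the next transfer state with probability $\mu_T(V)>0$. The claim follows from the strong Markov property.

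It remains to show that $\tilde v$ is a certificate.

\emph{Step 2: from $[y,0]$, the values of $\tilde v$ at times $0,\ldots,k$ are surely $y^0,\ldots,y^k$.} Attach the vector $y_t$ to the state $[y,t]$. If $t<k$, Lemma \ref{lem:ladder}(a) gives $\hat y_t=y_{t+1}=\mu_t(P\Phi)$. So both successors of $[y,t]$ carry the same vector, and its block $i$ is $y_t^{i+1}$ for $i<k$. Each of the first $k$ steps from $[y,0]$ starts at a state whose second coordinate is less than $k$. So each of them shifts the attached vector by one block, which proves the claim.

\emph{Step 3: copy states.} From $(x,0)$, the first $k$ steps follow \eqref{eq:system}. So the trace of $\tilde v$ there is $\LL_v(x)$. It lies in $\A$, and also in $\A_0$ if $x\in\X_0$.

From $(x,c)$ with $c\ge1$, Step 2 shows that the target is not visited up to time $k$, and that the values of $\tilde v$ are
\[
v(x_0),\ldots,v(x_{k-c}),\ Pv(x_{k-c}),\ldots,P^cv(x_{k-c}),
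\]
where $x_0=x$. This is the conditional expectation of $(v(x_0),\ldots,v(x_k))$ given $e=(x_1,\ldots,x_{k-c})$. By Lemma \ref{lem:jensen} with $\mu=\delta_x$, the trace lies in $\A$.

\emph{Step 4: transfer states.} Fix $[y,t]$ and put $h=\min(k,T-t)\ge1$. The target is not visited within $k$ steps, because $\mu_T$ is carried by $\Z_j\subseteq\Z_k$. We choose a $p$-feasible measure $\nu$ as follows. If $t<T-k$, Lemma \ref{lem:ladder}(b) provides one with $\nu(\Psi)=(y_t,\ldots,y_{t+k})$. If $t\ge T-k$, draw $x_0,\ldots,x_h$ independently from $\mu_t,\ldots,\mu_T$ and continue with $P$. This is $p$-feasible by Lemma \ref{lem:ladder}(c).

In both cases, $\Phi(x_s)$ has mean $y_{t+s}$ under $\nu$ for $s\le h$. So the mean of $(v(x_0),\ldots,v(x_k))$ under $\nu^{[s]}$ is
\[
A_s=\big(y_t^0,\ldots,y_{t+s}^0,\ y_{t+s}^1,\ldots,y_{t+s}^{k-s}\big),\qquad 0\le s\le h.
\]
By feasibility, $\kappa_s=(\nu^{[s]}-p\,\nu^{[s+1]})/(1-p)$ is a probability measure for $s<h$. A telescoping sum gives
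\begin{equation}
\label{eq:mixture}
\nu^{[0]}=\sum_{s=0}^{h-1}p^s(1-p)\,\kappa_s+p^h\,\nu^{[h]}.
\end{equation}
The left side is the law of a trajectory of \eqref{eq:system} whose initial law $\mu$ is carried by $\Z_k$. Generate this trajectory by first drawing an index $I\in\{0,\ldots,h\}$ with the weights in \eqref{eq:mixture}, and then drawing from the corresponding component. All components have the initial law $\mu$, so $I$ is independent of $x_0$. Note that $I$ has the law of the number of consecutive successes from $[y,t]$, capped at $h$.

Let $s<h$. Given $I=s$, the mean of $(v(x_0),\ldots,v(x_k))$ is $(A_s-pA_{s+1})/(1-p)$. Block $i$ of $\mu_{t+s}(P\Phi)$ is $y_{t+s}^{i+1}$ for $i<k$. So by \eqref{eq:fail} this mean equals
\[
\big(y_t^0,\ldots,y_{t+s}^0,\ \hat y_{t+s}^{\,0},\ldots,\hat y_{t+s}^{\,k-s-1}\big).
\]
By Step 2, these are exactly the values of $\tilde v$ when $s$ successes are followed by a failure.

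If $t<T-k$, take $e=I$. Given $I=k$, the mean is $A_k=(y_t^0,\ldots,y_{t+k}^0)$. These are the values of $\tilde v$ along $k$ successes.

If $t\ge T-k$, let $e$ record $I$ and, on the event $I=h$, also $(x_h,\ldots,x_k)$. Under $\nu^{[h]}$, this part of the path is independent of $(x_0,\ldots,x_{h-1})$. So $e$ is still independent of $x_0$. On $I=h$, the conditional mean given $e$ is
\[
\big(y_t^0,\ldots,y_{T-1}^0,\ v(x_h),\ldots,v(x_k)\big),
\]
where $x_h\sim\mu_T$ and the later states follow \eqref{eq:system}. This has the law of the values of $\tilde v$ when $h$ successes bring the chain back to a copy state.

In both cases, the trace of $\tilde v$ at $[y,t]$ is the law of $\big(\E[v(x_s)\mid e],0\big)_{s=0,\ldots,k}$. It lies in $\A$ by Lemma \ref{lem:jensen}.

Thus $\tilde v$ is a certificate in a problem whose reachability probability is one. The condition is therefore not $\epsilon$-sound for any $\epsilon<1$.
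\end{proof}

\section{Reachability Verification with Expectation-Based Conditions}
\label{sec:exp}
One may try to avoid Theorem \ref{thm:neg} by giving up convexity, for instance by requiring $\E_x[v(x_1)]\le v(x)$ only where $v(x)<1$. In this section we show that this does not help as long as the condition uses only expectations of the certificate.

\begin{definition}
A condition of depth $k$ is \emph{expectation-based} if, among traces whose target indicators all vanish, membership in $\A$ depends only on $(\E_x[v(x_t)])_{t=0,\ldots,k}$. The dependence may be arbitrary.
\end{definition}

\begin{theorem}
\label{thm:exp}
Let Assumption \ref{as:reg} hold and $\Z_k\ne\Z$. Then an expectation-based condition of depth $k$ that has an analytic certificate is not $\epsilon$-sound for any $\epsilon<1$.
\end{theorem}

\begin{proof}
If $\Z=\emptyset$, then $V\equiv1$ by Lemma \ref{lem:basic}(b), and we are done. Otherwise take $\Phi$, $G$ and $\alpha^y$ from Lemma \ref{lem:polytope}, which does not use convexity of the condition. Fix $x^*\in\Z_k\setminus\Z$. For small $\eta>0$, the point
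\[
y(x)=\frac{P\Phi(x)-\eta\,\Phi(x^*)}{1-\eta}
\]
lies in $G$ for all $x\in\Z$. The kernel $Q(x,\cdot)=\eta\,\delta_{x^*}+(1-\eta)\,\alpha^{y(x)}$ is carried by $\Z_k$ and satisfies $Q\Phi=P\Phi$ on $\Z$.

Keep only the copy states from the proof of Theorem \ref{thm:neg}. Let $(x,k)$ move to $(x',0)$ with $x'\sim Q(x,\cdot)$, and put $\tilde v(x,c)=v(x)$. The trace at $(x,0)$ is again $\LL_v(x)$. From $(x,c)$ with $c\ge1$, the target is not visited within $k$ steps. Since $Q\Phi=P\Phi$, the expected values of $\tilde v$ over these steps are $\Phi(x)$, as they are for $\LL_v(x)$. So $\tilde v$ is a certificate.

By Lemma \ref{lem:basic}(b), the chain keeps using $Q$ until it reaches the target. After each use, it reaches the target before the next use with probability $\eta V(x^*)>0$. So it reaches the target almost surely.
\end{proof}

Condition \eqref{eq:pos} is expectation-based. Hence Theorem \ref{thm:main} remains true with ``expectation-based'' in place of ``convex'', and Assumption \ref{as:graze} is then not needed.

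\begin{remark}
Suppose that Assumption \ref{as:reg} holds with $f=g$ on all of $\X\times\Theta$, and that $\X_r\ne\emptyset$. Suppose also that membership in $\A$ depends only on $1_{\X_r}(x)$ and on the expectations $\E_x[v(x_t)]$, $t\le k$. Then the proof above works with any $x^*\in\X_r$, whether or not $\Z$ is finitely determined. This applies to Propositions \ref{prop:super} and \ref{prop:xue}, to \cite[Theorem 11]{anand} and to \cite[Proposition 14]{xue23}. On such systems these conditions give no bound below one with analytic certificates. In contrast, \eqref{eq:pos} is tight under the hypotheses of Proposition \ref{prop:pos}.
\end{remark}

\section{Conclusion}
\label{sec:con}
We characterized when convex conditions in the sense of Definitions \ref{def:cond} and \ref{def:convex} can certify upper bounds on infinite-horizon reachability probabilities with polynomials. For analytic systems on compact sets with bounded nondegenerate noise, and under the remaining hypotheses of Theorem \ref{thm:main}, such conditions can be tight if the maximal safe invariant set is finitely determined, and they give no bound below one otherwise. In the second case a successful method must use non-analytic certificates, or constraints that are neither convex nor expectation-based, or information about the system outside Definition \ref{def:cond}. We have not treated noise that acts on only some coordinates, or reach-avoid problems with absorbing states outside the target.

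\section*{Appendix}

\noindent\textbf{The proof of Lemma \ref{lem:basic}:}

(a) Let $z_i\to z$ in $\overline\D$. By lower semicontinuity and dominated convergence,
\[
\int\max\big(q(z,y)-q(z_i,y),0\big)\,dy\to0.
\]
Both densities integrate to one, so $q(z_i,\cdot)\to q(z,\cdot)$ in $L^1$. This gives the continuity of $Ph$. In particular, $P(x,\X)=1$ on all of $\overline\D$.

(b) The functions $h_l(x)=\PP_x(\sigma\le l)$ increase with $l$. Their limit is positive on $\X$, since it equals one on $\Z$ and is at least $V>0$ elsewhere. So the continuous functions $Ph_l$ increase to a positive limit on $\overline\D$. By compactness, $Ph_l\ge\eta$ on $\overline\D$ for some $l$ and some $\eta\in(0,1)$. Hence $h_{l+1}\ge\eta$ on $\X$. The Markov property gives $\E_x[\sigma]\le(l+1)/\eta$. \qed

\bigskip
\noindent\textbf{The proof of Proposition \ref{prop:pos}:}

A trace of depth $j+1$ at $x$ determines whether $x$ lies in $\X_r$, $\Z_j$ and $\Z_{j+1}$. So \eqref{eq:pos} is a condition in the sense of Definition \ref{def:cond}. It is convex, because its first line does not involve $v$ and the other lines are linear in $v$.

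For soundness, let $v$ be a certificate in any problem. The first line gives $\Z_j=\Z$. Put $u=v\,1_{\X\setminus\Z}$. Then $u\ge1_{\X_r}$, and $u(x)\ge\E_x[u(x_1)]$ on $\D$. Indeed, both sides vanish on $\Z$, and on $\D\setminus\Z$ the inequality follows from $u\le v$. By induction, $u(x)\ge\PP_x(\tau\le l)$ for all $l$. Hence $V\le u\le v\le\epsilon$ on $\X_0$.

For the existence of a polynomial certificate, we first create a strict margin. We then use monotone approximation by continuous functions, as is done for lower bounds in \cite{xue26}. Put $\mathcal R=\D\setminus\Z$ and $\mathcal O=\X\setminus\overline{\mathcal R}$. For $x\in\Z$, the open set $\{q(x,\cdot)>0\}$ lies in $\overline\Z\subseteq\K$. It is therefore disjoint from $\mathcal R$, and hence from $\overline{\mathcal R}$. So $P(x,\mathcal O)=1$. By Lemma \ref{lem:basic}(b), the expected hitting time $W(x)$ of $\X_r\cup\mathcal O$ is bounded on $\X$.

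Choose $\eta>0$ such that $U=V+\eta W$ satisfies $U<\epsilon$ on $\X_0$. On $\overline{\mathcal R}\setminus\X_r$ we have $V=PV$ and $W=1+PW$, so $U=PU+\eta$ there. Define on $\X$
\[
h=\max\big(1_{\overline{\X_r}},\ 1_{\overline{\mathcal R}}\,(PU+\eta)\big).
\]
By Lemma \ref{lem:basic}(a), $h$ is bounded and upper semicontinuous. In the interior of $\X_r$ we have $h=1=U$. Outside $\overline{\X_r}$, the value of $h$ is either $U$ or $0$. So $h\le U$ outside the null set $\partial\X_r$. It follows that
\[
h<\epsilon\text{ on }\X_0,\qquad h\ge1_{\X_r}\text{ on }\X,\qquad h\ge PU+\eta\ge Ph+\eta\text{ on }\overline{\mathcal R}.
\]

Take continuous functions $u_i$ that decrease to $h$ on $\X$. By Lemma \ref{lem:basic}(a) and Dini's theorem, $Pu_i\to Ph$ uniformly on $\overline\D$. The compact sets $\{x\in\X_0\mid u_i(x)\ge\epsilon\}$ decrease and have empty intersection. So for some $i$,
\[
\max_{\X_0}u_i<\epsilon,\qquad u_i\ge1_{\X_r}\text{ on }\X,\qquad u_i\ge Pu_i+\eta/2\text{ on }\overline{\mathcal R}.
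\]
Let $0<\eta'<\min\big(\eta/2,\ \epsilon-\max_{\X_0}u_i\big)$. By the Weierstrass theorem, there is a polynomial $v$ with $u_i\le v\le u_i+\eta'$ on $\X$. It satisfies \eqref{eq:pos}. \qed

\end{document}
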